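\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem*{ex}{Example}
\newcommand{\fn}[1]{\mbox{\textsc{#1}}}
\newcommand{\edge}[1]{\xrightarrow{\ \fn{#1}\ }}

\title{Simplifying the Hardness Proof for\\ Regular Unification Grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trautwein proved that recognition is NP-hard for a fixed unification
grammar made of two tractable components: a regular grammar and
conjunctions of path equations. We give a short proof of this theorem.
Our grammar has two non-terminals, and its feature-graph is a list of
truth-values that is scanned once for every clause of a formula. The
correctness proof computes no unifications: one direction writes the
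list down, and the other reads it off. We also prove the matching NP
upper bound for all regular unification grammars without detours, that
is, without cycles of chain rules.
\end{abstract}

\section{Introduction}
A unification grammar joins a constituent structure component to a
feature theory, and the whole can be much harder than its parts.
Trautwein \cite{Tra95} showed this for very weak parts. He took a fixed
regular grammar and a feature theory without negation or disjunction,
both decidable in polynomial time, and proved that recognition for their
combination is NP-hard. For regular grammars without detours the problem
lies in NP, and so it is NP-complete. Hardness had been known for
Lexical-Functional Grammar since Berwick \cite{Ber82}, and for some of
its subclasses \cite{SNK93}, but those formalisms have a context-free
component. Torenvliet and Trautwein \cite{TT95} build on the regular
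case.

The proof in \cite{Tra95} uses five non-terminals and nineteen rules.
Propositional variables are named in binary, so the grammar has to find
the boundaries of a literal and look its name up in a tree. Correctness
is shown by an induction over the clauses, which follows the feature
structures through their successive unifications.

In this paper, we prove the same theorem without these steps. First, we
identify a variable by its position in a clause. A literal is then a
single letter, and nothing has to be delimited or looked up. Two
non-terminals and five rule patterns (ten rules) remain. Second, we fix
the entire feature-graph in advance. It is then enough to check each rule
pattern once, and the induction on feature structures disappears. The
price is a reduction of quadratic instead of linear size.

Several ingredients are borrowed. From \cite{Tra95} we keep the plan of
one shared assignment, a pointer into it, and a guessed literal in every
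clause, as well as the guess-and-check upper bound. Enforcing a consistent
assignment by unification goes back to \cite{Ber82}. The positional
notation for clauses is that of the {\sc Hitting String} problem
\cite[SR12]{GJ79}. Rescanning a stored string is what a checking stack
automaton does, and such automata accept an NP-complete language
\cite{SB74}. Our contribution is the small grammar and its proof.

Section~\ref{Sprel} fixes terminology, and Section~\ref{Sft} describes
the feature theory and shows that it is tractable. Section~\ref{Shard}
proves the theorem. Section~\ref{Sother}, which the theorem does not
need, applies the same argument to Trautwein's own grammar and linear
reduction, and explains the need for a second non-terminal.
Section~\ref{Sconc} concludes.

\section{Preliminaries}\label{Sprel}
\paragraph{Complexity theory.}
All reductions are polynomial time many-one reductions. The only outside
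result that our proofs use is the NP-completeness of SAT
\cite{Coo71,Kar72}: given a conjunction of clauses over the variables
$p_1,\ldots,p_n$, decide whether some assignment makes a literal of every
clause true. We write $+$ for true and $-$ for false, and $g(k)$ for the
value that an assignment $g$ gives to $p_k$. The \emph{sign} of $p_k$ is
$+$, and that of $\overline{p_k}$ is $-$. So a literal on $p_k$ is true
exactly when $g(k)$ equals its sign.

\paragraph{Regular grammars.}
The productions of a regular grammar have the form $X\to uY$ or $X\to u$,
where $X,Y$ are non-terminals and $u$ is a possibly empty string of
terminals. A \emph{detour} is a derivation $X\Rightarrow^+X$. The absence
of detours is the off-line parsability constraint under which
\cite[Section~4]{Tra95} works. Without such a constraint recognition
becomes undecidable \cite{Joh88}; see also \cite[Section~1]{TT95}.

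\section{A tractable feature theory}\label{Sft}
\paragraph{Formulas and their solutions.}
We use the feature theory of \cite{Tra95}, which is a fragment of that of
Smolka \cite{Smo92}. It has attributes, constants and variables. A
\emph{formula} is a conjunction of equations $ps\doteq qt$, where $s,t$
are variables or constants, and $p,q$ are possibly empty sequences of
attributes, called paths. Paths are read from right to left:
$f_2f_1\,s$ is the node reached from $s$ by an $f_1$-edge followed by an
$f_2$-edge.

\begin{defin}
A \emph{feature-graph} is a finite acyclic directed graph whose edges are
labelled by attributes, such that at most one edge with a given label
leaves each node. Constants are distinct nodes without outgoing edges. A
\emph{solution} of a formula is a feature-graph together with a node for
each variable, such that in every equation both sides exist and are the
same node.
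\end{defin}

Different variables may share a node. We omit the customary root, because
one can always be added with the help of fresh attributes.

\paragraph{Testing for a solution.}
The following test is the standard unification procedure
(cf.\ \cite{Smo92}). It plays no part in the hardness proof.

\begin{lem}\label{Lsolve}
Whether a formula has a solution can be decided in polynomial time.
\end{lem}
\begin{proof}
Draw a node for each variable and constant. For each side $ps$ of an
equation, draw a fresh chain of edges that spells $p$ from $s$. Merge the
end nodes of the two sides of each equation. Then, as long as two edges
with the same label lead from one node to different nodes, merge those
nodes. Every merge removes a node, so this takes polynomial time. Accept
unless two different constants have been merged, an edge leaves a
constant, or there is a cycle.

If we accept, the final graph is a solution. Conversely, any solution
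maps the initial graph into a feature-graph, preserving labelled edges
and constants. Nodes that we merge have the same image, since the
equations hold and edges are unique. So the final graph maps into that
feature-graph too, and cannot have any of the three defects.
\end{proof}

\section{A hard grammar}\label{Shard}
We describe the regular component of a grammar $H$, then its equations,
and finally the reduction from SAT.

\subsection{A regular grammar with two non-terminals}
The terminals of $H$ are $\sharp$, $+$, $-$ and $0$. The non-terminals
are $T$ and the start symbol $S$. The productions are on the left of
Table~\ref{TH}. They form a finite automaton, so their language is
recognized in linear time. There are no chain rules, and hence no detours.

\begin{table}[ht]
\centering
\fbox{$\begin{array}{llll}
1. & S\to\sharp\,T &
   & \fn{all}\,x_1\doteq x_0 \ \wedge\ \fn{here}\,x_1\doteq x_0\\[2pt]
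2. & T\to c\,T & (c\in\{+,-,0\})
   & \fn{all}\,x_1\doteq\fn{all}\,x_0 \ \wedge\
     \fn{here}\,x_1\doteq\fn{next}\;\fn{here}\,x_0\\[2pt]
3. & T\to c\,S & (c\in\{+,-\})
   & x_1\doteq\fn{all}\,x_0 \ \wedge\
     \fn{v}\;\fn{here}\,x_0\doteq c\\[2pt]
4. & S\to c\,S & (c\in\{+,-,0\}) & x_1\doteq x_0\\[2pt]
5. & S\to\sharp & & x_0\doteq x_0
\end{array}$}
\caption{The unification grammar $H$.}\label{TH}
\end{table}

A \emph{row} is a string of length $n$ over $\{+,-,0\}$. For rows
$u_1,\ldots,u_m$ we write $c_{i,k}$ for the $k$-th letter of $u_i$.

\begin{fact}\label{Fder}
The derivations of $\sharp u_1\ldots\sharp u_m\sharp$ correspond to the
ways of choosing in each row $u_i$ one position $k_i$ with
$c_{i,k_i}\neq0$. The block $\sharp u_i$ is produced by rule~1, then
$k_i-1$ times rule~2, then rule~3, then $n-k_i$ times rule~4. Rule~5
produces the last $\sharp$.
\end{fact}
\begin{proof}
Only $S$ produces $\sharp$, only rule~1 leads from $S$ to $T$, and only
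rule~3 leads back. So rule~3 is used exactly once in each row, and it can
be used at any letter other than $0$.
\end{proof}

\subsection{Adding the equations}
A \emph{regular unification grammar} is a regular grammar in which each
production carries one formula. In that formula, $x_0$ refers to the
non-terminal on the left, and $x_1$ to the non-terminal on the right, if
there is one. Given a derivation, we give every occurrence of a
non-terminal its own variable, and conjoin the formulas of the applied
rules. The derivation is \emph{valid} if this conjunction has a solution.
In other words, the occurrences can be placed on nodes of one
feature-graph so that every applied rule has its equations satisfied. The
grammar generates the strings that have a valid derivation, and its
\emph{recognition problem} is to decide whether a given string is
generated.

The formulas of $H$ are on the right of Table~\ref{TH}; the constants are
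$+$ and $-$. They are meant to describe a list, whose cells are linked by
\fn{next} and hold a truth-value under \fn{v}. An $S$ stands on the first
cell. A $T$ remembers the first cell under \fn{all}, and points to the
current cell with \fn{here}. Rule~2 moves the pointer, and rule~3
compares the current cell with the current letter.

\subsection{Reducing SAT to recognition}
Let $\varphi$ be a conjunction of clauses over $p_1,\ldots,p_n$, with
$n\geq1$. Discard the clauses that contain both a variable and its
negation, and let $m$ clauses remain. Write the $i$-th of them as a row
$u_i$: the letter $c_{i,k}$ is the sign with which $p_k$ occurs in the
clause, or $0$ if it does not occur. The string
\[ f(\varphi)=\sharp u_1\ldots\sharp u_m\sharp \]
is computable in polynomial time. An assignment $g$ satisfies $\varphi$
if and only if
\begin{equation}\label{Ehit}
\text{every row $u_i$ has a position $k_i$ with } g(k_i)=c_{i,k_i}.
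\end{equation}

\begin{ex}
The formula $(p_1\vee\overline{p_3})\wedge(\overline{p_1}\vee p_2)$
becomes $\sharp\,{+}\,0\,{-}\,\sharp\,{-}\,{+}\,0\,\sharp$. The derivation
with $k_1=k_2=1$ is invalid, as it puts both $+$ and $-$ in the first
cell. The derivation with $k_1=1$ and $k_2=2$ is valid.
\end{ex}

\begin{lem}\label{Lred}
The formula $\varphi$ is satisfiable if and only if $H$ generates
$f(\varphi)$.
\end{lem}
\begin{proof}
\textbf{Only if:} let $g$ and the positions $k_i$ be as in~(\ref{Ehit}),
and take the derivation that Fact~\ref{Fder} gives for these positions.
Take the feature-graph with cells $a_1,\ldots,a_n$, pointers
$t_1,\ldots,t_n$, and edges
\[ a_k\edge{next}a_{k+1}\ \ (k<n),\qquad a_k\edge{v}g(k),\qquad
   t_k\edge{all}a_1,\qquad t_k\edge{here}a_k. \]
Place every $S$ on $a_1$. Place a $T$ on $t_k$ if it produces the $k$-th
letter of a row. In rules 1, 2, 3 and~4 the pair $(x_0,x_1)$ is then
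\[ (a_1,t_1),\qquad (t_k,t_{k+1}),\qquad (t_{k_i},a_1),\qquad (a_1,a_1), \]
respectively. The second equation of rule~3 reads $g(k_i)=c_{i,k_i}$,
which is~(\ref{Ehit}). All other equations hold by the choice of the
edges.

\medskip\noindent
\textbf{If:} take a derivation of $f(\varphi)$, with positions $k_i$ and
a solution, and let $r$ be the node of the first $S$. Rule~1 stores the
node of $S$ under \fn{all}, rule~2 copies it, rule~3 hands it to the next
$S$, and rule~4 keeps it. So every $S$ is on $r$. In each block the value
of \fn{here} starts at $r$, and follows one \fn{next}-edge for each use
of rule~2. Hence rule~3, applied in row $u_i$, says that
\[ \fn{v}\;\fn{next}^{\,k_i-1}\,r=c_{i,k_i}. \]
Put $g(k)=+$ if the path $\fn{v}\;\fn{next}^{\,k-1}$ leads from $r$ to
$+$, and $g(k)=-$ otherwise. Then (\ref{Ehit}) holds.
\end{proof}

\begin{thm}\label{Tmain}
The recognition problem of the fixed regular unification grammar $H$ is
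NP-complete, although its regular component is recognized in linear time
and its feature theory is decided in polynomial time. It is also
NP-complete to decide, given a string $w$ and a regular unification
grammar without detours, whether the grammar generates $w$.
\end{thm}
\begin{proof}
We have seen that both components are tractable, and Lemma~\ref{Lred}
makes both problems NP-hard. For the upper bound, let a grammar without
detours have $N$ non-terminals. At most $|w|+1$ steps in a derivation of
$w$ produce a terminal or end the derivation. The other steps use chain
rules $X\to Y$, and fewer than $N$ of these can be consecutive. So the
derivation has at most $N(|w|+1)$ steps. Guess it, check that it yields
$w$, and test its validity by Lemma~\ref{Lsolve}.
\end{proof}

\section{On other grammars}\label{Sother}
\paragraph{Trautwein's grammar.}
The argument of Lemma~\ref{Lred} also settles the particular grammar $G$
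of \cite{Tra95}, with a tree in place of the list. The productions of $G$
are
\[\begin{array}{ll}
S\to\sharp F\mid\sharp T\mid\epsilon, &
F\to0F\mid1F\mid pF\mid\overline pF\mid pT\mid\overline pT,\\
A\to B\mid S, &
T\to0T\mid1T\mid pA\mid\overline pA,\\
& B\to0B\mid1B\mid pA\mid\overline pA.
\end{array}\]
The rule $S\to\epsilon$ carries $\fn{v}\;\fn{assign}\,x_0\doteq+$, and
every other rule carries $\fn{assign}\,x_0\doteq\fn{assign}\,x_1$. In
addition,
\begin{itemize}
\item the three rules that lead from $S$ or $F$ to $T$ carry
      $\fn{assign}\,x_0\doteq\fn{new}\,x_1$;
\item $T\to bT$, for a bit $b$, carries
      $b\;\fn{new}\,x_0\doteq\fn{new}\,x_1$;\footnote{Table~2 of
      \cite{Tra95} prints the two attributes on the left in the opposite
      order. We use the order that its Fact~4.3 requires.}
\item $T\to pA$ carries $\fn{v}\;\fn{new}\,x_0\doteq+$, and
      $T\to\overline pA$ carries $\fn{v}\;\fn{new}\,x_0\doteq-$.
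\end{itemize}
The reduction writes each clause as $\sharp$ followed by its literals,
and each literal as a non-empty binary index followed by $p$ or
$\overline p$. This takes linear time.

\begin{lem}
A formula is satisfiable if and only if $G$ generates its encoding.
\end{lem}
\begin{proof}
Only $S$ produces $\sharp$ or ends a derivation, and every route from $S$
back to $S$ contains exactly one run of $T$'s. This run begins just after
$\sharp$, $p$ or $\overline p$, and ends with the next $p$ or
$\overline p$. So it produces one complete literal of the clause. Any
literal can be chosen, with $F$ producing the earlier ones and $A$ and
$B$ the later ones.

\medskip\noindent
\textbf{Only if:} choose in each clause a literal that is true under a
satisfying assignment $g$. Take nodes $a_u$ and $t_u$ for the empty
string $u=\epsilon$ and for every prefix $u$ of an index. Draw a $b$-edge
from $a_u$ to $a_{ub}$ whenever the latter exists. Draw a \fn{v}-edge
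from $a_u$ to $g(u)$ if $u$ is an index, and to $+$ otherwise. Let
\fn{assign} lead from $t_u$ to $a_\epsilon$, and \fn{new} from $t_u$ to
$a_u$. Place a $T$ on $t_u$ if its run has so far produced the bits $u$,
and place all other non-terminals on $t_\epsilon$. The equation that ends
a run says that the chosen literal is true. The others hold by the choice
of the edges.

\medskip\noindent
\textbf{If:} in a solution all non-terminals have the same
\fn{assign}-value $r$. In a run of $T$'s the value of \fn{new} starts at
$r$ and follows the bits $b_1,\ldots,b_l$ of the index. So
$\fn{v}\;b_l\ldots b_1\,r$ is the sign of the chosen literal. Make the
variable with index $b_1\ldots b_l$ true exactly when this path leads to
$+$. Then every chosen literal is true.
\end{proof}

\paragraph{One non-terminal.}
Consider regular unification grammars without detours whose productions,
like those of $G$ and $H$, produce at most one terminal each. If $S$ is
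the only non-terminal, the productions have the forms $S\to aS$, $S\to a$
and $S\to\epsilon$, each with one formula. A string then has at most two
derivations, and Lemma~\ref{Lsolve} decides recognition in polynomial
time. So, unless $\mathrm{P}=\mathrm{NP}$, no NP-hard grammar of this
kind has fewer non-terminals than $H$.

\section{Conclusions}\label{Sconc}
A finite automaton with two states, and equations that move one pointer
along a shared list, already give an NP-complete recognition problem. The
automaton chooses a position in each row, and the list makes the choices
agree. This is all that is needed for Trautwein's conclusion: unless
$\mathrm{P}=\mathrm{NP}$, the tractability of a feature theory does not
carry over to the grammars that use it, even when their constituent
structure is regular.

\end{document}
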